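\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\imp}{\to}
\newcommand{\equi}{\leftrightarrow}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\TKC}{\mathbf{TKC}}
\newcommand{\THT}{\mathbf{THT}}
\newtheorem{theorem}{Theorem}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Weakest Logic for Strong Equivalence\\ of Temporal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Jongh and Hendriks showed that {\bf KC}, the logic of weak excluded middle, is the weakest intermediate logic that characterizes strong equivalence of propositional logic programs. We determine the weakest such logic for finite propositional \emph{temporal} programs over infinite traces, among the extensions of intuitionistic logic closed under modus ponens, substitution and necessitation. For programs with `next', `until' and `release' it is a finitely axiomatized conservative extension of {\bf KC}. The same holds, for each $n$, with $n$-state versions of `until' and `release', which together define every monotone $\omega$-regular operator. If the language has only `next', `eventually' and `always', the weakest logic is not finitely axiomatizable. Finitely many of its axioms then suffice over a given intermediate logic exactly when that logic has finite depth.
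\end{abstract}

\section{Introduction}

A logic program that describes a changing world has to speak about infinitely many moments. Temporal answer set programming does this by admitting the operators of linear temporal logic in its rules: $\nx$ (next), $\Diamond$ (eventually), $\Box$ (always), $\U$ (until) and $\R$ (release). An answer set is then an infinite sequence of sets of atoms. It is selected by the minimality condition of Pearce~\cite{pearce}, which was carried over to time in~\cite{cp} and to regular operators in~\cite{bcds}.

Two programs are \emph{strongly equivalent} if exchanging one for the other inside a larger program never changes the answer sets. Without time, the logic behind this relation is well understood. Write {\bf IPL} for intuitionistic propositional logic, {\bf KC} for {\bf IPL} with the axiom $\neg p\vee\neg\neg p$, and {\bf G3} for the logic of here-and-there. The formulas built with $\wedge$, $\vee$ and $\neg$ form the fragment $[\wedge,\vee,\neg]$.

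\begin{fact}\label{old}
For programs with rules $A\imp B$, where $A,B\in[\wedge,\vee,\neg]$, strong equivalence coincides with equivalence in {\bf G3}~\cite{lpv}. It also coincides with equivalence in {\bf KC}, and every intermediate logic with this property contains {\bf KC}~\cite{djh}.
\end{fact}

The first statement has a known temporal counterpart, in which {\bf G3} is replaced by the logic $\THT$ of temporal here-and-there~\cite{acpv,cd}. In this paper we look for the counterpart of the second. That is, we ask which logical principles are really needed to prove temporal programs strongly equivalent.

De Jongh and Hendriks start from a Kripke countermodel and discard all but two of its worlds. With time, the difficulty is to get a countermodel from non-derivability in the first place. An axiom system for $\THT$ is given in~\cite{bd}, and several weaker systems are studied in~\cite{bdfk}. But the completeness theorems for the intuitionistic and G\"odel temporal logics either leave out $\Box$~\cite{df} or add a co-implication connective~\cite{adfm,fmz}. The lack of a complete calculus is one of the reasons why the recent study~\cite{cdflss} of intuitionistic foundations for temporal answer sets proceeds semantically.

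An example shows what goes wrong. Let $N\geq2$ be even, read $p_0$ as $\top$ and $p_{N+1}$ as $\bot$, and let $\Pi_N$ be the program
\[
\begin{array}{ll}
\Box(p_{l+1}\imp p_l) & (1\leq l<N),\\
\Box(p_l\wedge\nx p_k\imp p_{l+1}\vee\nx p_{k+1}) & (0\leq k,l\leq N,\ l\mbox{ odd},\ k\mbox{ even}),\\
\Box(\Box p_1\imp q).
\end{array}
\]
The atoms $p_1,\ldots,p_N$ hold a counter in unary, and an odd value must be followed by an odd value. A counter that starts at $1$ therefore never reaches $0$, so the rule $p_1\imp p_2\vee q$ may be added to $\Pi_N$ in any context. The argument is an induction on the statement that the value is odd. No intuitionistic formula expresses this statement, since it is not preserved when more atoms become true.

Our main result, Theorem~\ref{main}, is that finitely many axioms nevertheless suffice. The weakest logic for programs with $\nx$, $\U$ and $\R$ consists of {\bf KC}, the laws of $\nx$, and three axioms for each of $\U$ and $\R$: an unfolding law, an induction axiom with one side formula, and commutation with double negation. This logic is conservative over {\bf KC}. We prove the theorem for versions of $\U$ and $\R$ with any finite number of states, and in this way cover every monotone $\omega$-regular operator. The central step, Lemma~\ref{key}, derives induction for arbitrary Boolean combinations of formulas in a lattice that has neither complements nor implication.

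That step uses $\U$ and $\R$ even for programs like $\Pi_N$, in which they do not occur. At the end of the paper we show that the result fails without them: in the language of $\nx$, $\Diamond$ and $\Box$ the weakest logic has no finite axiomatization (Theorem~\ref{neg}).

Throughout, programs are finite and propositional, time is infinite, and all operators look to the future. Our completeness results concern programs, and not arbitrary formulas with nested implications.

\section{Preliminaries}

Formulas are built from an infinite stock of atoms and from $\bot,\top$, by means of $\wedge,\vee,\imp$ and temporal operators. We write $\neg A$ for $A\imp\bot$. A formula without $\imp$ is \emph{positive}.

Apart from $\nx$, the temporal operators are automata connectives in the style of~\cite{wolper}. For $n\geq1$, an $n\times n$ matrix $A$ of formulas and a vector $B$ of $n$ formulas, there are formulas $\U_i(A,B)$ and $\R_i(A,B)$, one for each \emph{state} $i\in\{1,\ldots,n\}$. They are the \emph{components} of the vectors $\U(A,B)$ and $\R(A,B)$. For $n=1$ we get the usual $A\,\U\,B$ and $A\,\R\,B$, and we put $\Diamond B=\top\,\U\,B$ and $\Box B=\bot\,\R\,B$. For $1\leq n\leq\omega$ the language $\Lan_n$ has $\nx$ and the operators with at most $n$ states. The language $\Lan_0$ has only $\nx$, $\Diamond$ and $\Box$.

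\begin{definition}\label{model}
A \emph{model} is a partially ordered set of worlds with a greatest element, together with sets of atoms $\mathrm{atom}(w,t)$, for $t\in\mathbb{N}$, that increase with $w$. Truth at $(w,t)$ is defined by the Kripke clauses for the propositional connectives, with $t$ fixed, and by the following clauses.
\begin{enumerate}
\item $\nx A$ is true at $(w,t)$ iff $A$ is true at $(w,t+1)$.
\item $\U_i(A,B)$ is true at $(w,t)$ iff there are $k\geq0$ and states $i=i_0,\ldots,i_k$ such that $A_{i_li_{l+1}}$ is true at $(w,t+l)$ for all $l<k$ and $B_{i_k}$ is true at $(w,t+k)$.
\item $\R_i(A,B)$ is false at $(w,t)$ iff there are $k\geq0$ and states $i=i_0,\ldots,i_k$ such that $A_{i_li_{l+1}}$ is false at $(w,t+l)$ for all $l<k$ and $B_{i_k}$ is false at $(w,t+k)$.
\end{enumerate}
A sequence of states as in clause 2 or 3 is called a \emph{witness}.
\end{definition}

All the operators are monotone, so truth persists from a world to the worlds above it. A \emph{trace} is a sequence $T=(T_t)_{t\in\mathbb{N}}$ of sets of atoms, and $H\leq T$ means that $H_t\subseteq T_t$ for all $t$. In that case $\langle H,T\rangle$ is the model with two worlds, \emph{here} below \emph{there}, which carry $H$ and $T$. We write $\langle H,T\rangle\models A$ if $A$ is true here at time $0$. The formulas for which this always holds form $\THT$.

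A \emph{temporal logic} in one of our languages is a set of formulas that contains {\bf IPL} and is closed under modus ponens, substitution and necessitation (from $A$ infer $\Box A$). An example is $\THT$. To describe another one we use, for given $a$ and $b$, the abbreviations
\[
\Phi_i(u)=b_i\vee\bigvee_j(a_{ij}\wedge\nx u_j),\qquad
\Psi_i(u)=b_i\wedge\bigwedge_j(a_{ij}\vee\nx u_j).
\]

\begin{definition}
For $1\leq n\leq\omega$, $\TKC_n$ is the least temporal logic in $\Lan_n$ that contains the following axioms, for all operators of the language.
\begin{enumerate}
\item[\rm(T1)] $\Box(p\imp q)\imp(\nx p\imp\nx q)$, \quad $\nx\top$, \quad $\neg\nx\bot$,\\
and $\nx(p*q)\equi(\nx p*\nx q)$ for $*\in\{\wedge,\vee,\imp\}$.
\item[\rm(T2)] $\U_i(a,b)\equi\Phi_i(\U(a,b))$ \ and \ $\R_i(a,b)\equi\Psi_i(\R(a,b))$.
\item[\rm(T3)] $\bigwedge_j\bigl(\Box(c\wedge\Phi_j(u)\imp u_j)\wedge\Box(c\imp u_j\vee\nx c)\bigr)\imp(c\wedge\U_i(a,b)\imp u_i)$,\\[2pt]
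$\bigwedge_j\bigl(\Box(u_j\imp d\vee\Psi_j(u))\wedge\Box(u_j\wedge\nx d\imp d)\bigr)\imp(u_i\imp d\vee\R_i(a,b))$.
\item[\rm(T4)] $\neg p\vee\neg\neg p$, \ and \ $\neg\neg O(p_1,\ldots,p_k)\equi O(\neg\neg p_1,\ldots,\neg\neg p_k)$ for each temporal operator $O$.
\end{enumerate}
\end{definition}

For finite $n$ this is a finite list. With $c=\top$ and $d=\bot$, (T3) is ordinary fixed point induction. The side formulas generalize the constant domain and backward induction axioms of~\cite{bdfk}. From (T1)--(T3) and necessitation it follows that every temporal operator is provably monotone, so provably equivalent formulas may replace each other.

\begin{lemma}\label{sound}
The theorems of $\TKC_n$ are true everywhere in every model. Hence $\TKC_n\subseteq\THT$, and $\TKC_n$ is conservative over {\bf KC}.
\end{lemma}

\begin{proof}
(T1) and (T2) are immediate. For (T4), note that $\neg\neg A$ is true at $(w,t)$ iff $A$ is true in the greatest world at time $t$.

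For the second axiom of (T3), fix a world and a time at which the antecedent holds. Suppose that $u_j$ is true and $d$ is false at that time or at a later one. Then $b_j$ is true, $d$ is false at the next moment, and $u_k$ is true at the next moment whenever $a_{jk}$ is false now. By induction on its length, no witness for $\R_j(a,b)$ starts at such a time. The first axiom is dual.

Conservativity follows because {\bf KC} is complete for frames with a greatest element~\cite{cz}.
\end{proof}

A set $K$ of infinite words whose letters are subsets of $\{1,\ldots,k\}$ determines a $k$-ary operator $O_K$. The formula $O_K(A_1,\ldots,A_k)$ is true at $(w,t)$ iff $K$ contains the word that records which $A_l$ are true at $(w,t),(w,t+1),\ldots$ The operator is \emph{monotone} if $K$ is closed under enlarging letters, and \emph{$\omega$-regular} if a B\"uchi automaton accepts $K$. The next lemma is an application of the pruning argument of Kupferman and Vardi~\cite{kv}.

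\begin{lemma}\label{regular}
Every monotone $\omega$-regular operator is defined by a positive formula of $\Lan_n$, for some finite $n$.
\end{lemma}

\begin{proof}
Take an automaton for $K$ with states $1,\ldots,r$. Let $a_{ij}$ be the disjunction of the formulas $\bigwedge_{l\in e}p_l$, where $e$ ranges over the letters that lead from $i$ to $j$. Given a word, form the graph with vertices $(i,t)$ and with an edge from $(i,t)$ to $(j,t+1)$ when $a_{ij}$ holds at $t$. Call a vertex \emph{good} if it starts a path that passes through accepting states infinitely often. By monotonicity, the word is in $K$ iff $(i,0)$ is good for an initial state $i$.

Let $V$ be a set of vertices defined by positive formulas $v_i$, in the sense that $(i,t)\in V$ iff $v_i$ holds at $t$. Let $\mathrm{Acc}(V)$ be the set of vertices that reach an accepting state by a path inside $V$. It is defined by $\U(A,B)$, where $A_{ij}=v_i\wedge a_{ij}$, and $B_i$ is $v_i$ for accepting $i$ and $\bot$ otherwise.

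Let $\mathrm{Inf}(V)$ be the set of vertices that start an infinite path inside $V$. To define it, take the subsets $P,Q$ of $\{1,\ldots,r\}$ as states and put
\[
A_{PQ}=\bigvee\{v_i\wedge a_{ij}\mid i\in P,\ j\notin Q\},\qquad B_\emptyset=\bot,\qquad B_P=\top\ \mbox{ for }P\neq\emptyset .
\]
Then $\R_{\{i\}}(A,B)$ has a witness at $t$ iff the paths from $(i,t)$ inside $V$ have bounded length. By K\"onig's lemma these formulas define $\mathrm{Inf}(V)$.

Now let $V_0$ be the set of vertices that start an infinite path, and let $V_{l+1}=\mathrm{Inf}(\mathrm{Acc}(V_l))$. Good vertices are never removed. If $\mathrm{Acc}(V_l)=V_l$, all vertices of $V_l$ are good and the sequence is constant from $l$ on. Otherwise some infinite path in $V_l$ lies wholly outside $\mathrm{Acc}(V_l)$, so at all sufficiently late times $V_{l+1}$ has fewer vertices than $V_l$. This can happen at most $r$ times. Hence $V_r$ is the set of good vertices, and the formulas that define it do not depend on the word.
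\end{proof}

Finally, put $\mathrm{bd}_0=\bot$ and $\mathrm{bd}_{m+1}=p_{m+1}\vee(p_{m+1}\imp\mathrm{bd}_m)$. An intermediate propositional logic has \emph{finite depth} if it proves some $\mathrm{bd}_m$. The following is standard (see~\cite{cz}).

\begin{fact}\label{depth}
In a Heyting algebra that validates $\mathrm{bd}_m$, chains of prime filters have at most $m$ elements. An intermediate logic that is not of finite depth is valid on every finite chain.
\end{fact}

\section{Temporal answer sets and stable models}\label{as}

This section fixes the notion of program and relates strong equivalence to $\THT$. The language is any of the $\Lan_n$, $0\leq n\leq\omega$.

\begin{definition}
An \emph{expression} is a formula in which $\imp$ occurs only in negations. A \emph{rule} is an implication between two expressions, preceded by a possibly empty string of $\nx$'s and $\Box$'s. A \emph{program} is a finite set of rules.
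\end{definition}

\begin{definition}
A trace $T$ is an \emph{answer set} (or \emph{stable model}) of $\Pi$ if $T$ is the one and only $H\leq T$ with $\langle H,T\rangle\models\Pi$. Programs $\Pi_1$ and $\Pi_2$ are \emph{strongly equivalent} if $\Pi_1\cup\Pi$ and $\Pi_2\cup\Pi$ have the same answer sets, whatever the program $\Pi$.
\end{definition}

For arbitrary temporal theories the next theorem is due to~\cite{acpv,cd}. We include a proof because our contexts have to be programs.

\begin{theorem}\label{se}
$\Pi_1$ and $\Pi_2$ are strongly equivalent iff $\bigwedge\Pi_1\equi\bigwedge\Pi_2$ belongs to $\THT$.
\end{theorem}

\begin{proof}
Answer sets depend only on the here-and-there models, which gives one direction. For the other, suppose that $\langle H,T\rangle$ satisfies $\Pi_1$ but not $\Pi_2$. We may assume that $T$ uses only the set $V$ of atoms of these programs. If $\langle T,T\rangle\not\models\Pi_2$, let $\Pi$ consist of $\Box(\top\imp p\vee\neg p)$ for $p\in V$. Then $T$ is an answer set of $\Pi_1\cup\Pi$ and not of $\Pi_2\cup\Pi$.

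Otherwise $H\neq T$. Take a new atom $p'$ for each $p\in V$, and let $\Pi$ consist of
\[
\Box(\top\imp p'\vee\neg p'),\qquad \Box(p'\imp p),\qquad \Diamond(p\wedge\neg p')\imp\Box(q\vee\neg q)\qquad(p,q\in V).
\]
Obtain $H'$ and $T'$ from $H$ and $T$ by adding $p'$ at time $t$ whenever $p\in H_t$. Then $\langle J,T'\rangle\models\Pi$ holds exactly for $J=H'$ and $J=T'$. So $T'$ is an answer set of $\Pi_2\cup\Pi$ and not of $\Pi_1\cup\Pi$.
\end{proof}

A temporal logic is \emph{adequate} if it proves $\bigwedge\Pi_1\equi\bigwedge\Pi_2$ exactly when the programs $\Pi_1$ and $\Pi_2$ are strongly equivalent. An \emph{entailment} is a formula $\bigwedge\Pi\imp\rho$, where $\Pi$ is a program and $\rho$ a rule. It is \emph{valid} if it belongs to $\THT$.

\begin{lemma}\label{interval}
A temporal logic $\mathbf L$ is adequate iff it contains all valid entailments and $\mathbf L\subseteq\THT$. In particular, the valid entailments generate the weakest adequate logic.
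\end{lemma}

\begin{proof}
The condition is sufficient by Theorem~\ref{se}. Let $\mathbf L$ be adequate. Comparing $\Pi$ with $\Pi\cup\{\rho\}$ shows that an entailment is in $\mathbf L$ iff it is valid.

To show that $A\in\mathbf L$ implies $A\in\THT$ we name subformulas, as in~\cite{cpv}. Take a new atom $q_C$ for each subformula $C$ of $A$, and form a program $\Pi$ as follows. If $C$ is not an implication, let $C'$ result from $C$ by replacing its immediate subformulas, if any, by their names, and include $\Box(q_C\imp C')$ and $\Box(C'\imp q_C)$. If $C$ is $E\imp F$, include
\[
\Box(q_C\wedge q_E\imp q_F),\qquad\Box(\neg q_E\vee q_F\imp q_C),\qquad\Box(\top\imp q_E\vee\neg q_F\vee q_C).
\]
In {\bf IPL}, the three formulas under $\Box$ imply $q_C\equi(q_E\imp q_F)$.

Among the valid entailments are $\Box p\imp p$, $\Box(p\imp q)\imp(\Box p\imp\Box q)$, and $\bigwedge_l\Box(p_l\imp q_l)\imp\Box(O(\vec p\,)\imp O(\vec q\,))$ for every temporal operator $O$. By induction on $C$, therefore, $\mathbf L$ proves $\bigwedge\Pi\imp\Box(q_C\equi C)$. So it proves $\bigwedge\Pi\imp(\top\imp q_A)$, and this entailment must be valid. Now substitute $C$ for each $q_C$. The rules of $\Pi$ become members of $\THT$, since $E\vee\neg F\vee(E\imp F)$ is a law of here-and-there. Hence $A\in\THT$.
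\end{proof}

\section{Induction without complements}

In this section there is no implication. We work with lattices of sets, in which $\wedge$ and $\vee$ are intersection and union.

\begin{definition}
A \emph{temporal lattice} consists of a set $S$, a map $f:S\to S$ and a family $D$ of subsets of $S$. The family contains $\emptyset$ and $S$ and is closed under $\cap$, $\cup$ and $\nx=f^{-1}$. It carries an operation for each of the other temporal operators of the language, and these satisfy the equations {\rm(T2)}.
\end{definition}

A \emph{region} is a finite Boolean combination of members of $D$. A set $X\subseteq S$ is \emph{invariant} if $X\subseteq\nx X$. The operations $\U$ and $\R$ need not be given by witnesses along $f$. We compare two weaker requirements.

\begin{definition}
A temporal lattice is \emph{inductive} if {\rm(T3)} holds as a pair of rules for members of $D$:
\begin{enumerate}
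\item if $c\cap\Phi_j(u)\subseteq u_j$ and $c\subseteq u_j\cup\nx c$ for all $j$, then $c\cap\U_i(a,b)\subseteq u_i$;
\item if $u_j\subseteq d\cup\Psi_j(u)$ and $u_j\cap\nx d\subseteq d$ for all $j$, then $u_i\subseteq d\cup\R_i(a,b)$.
\end{enumerate}
It is \emph{extremal} if, for $a,b$ from $D$ and all regions $X_j$:
\begin{enumerate}
\item if $\Phi_j(X)\subseteq X_j$ for all $j$, then $\U_i(a,b)\subseteq X_i$;
\item if $X_j\subseteq\Psi_j(X)$ for all $j$, then $X_i\subseteq\R_i(a,b)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{key}
For $1\leq n\leq\omega$, every inductive temporal lattice for $\Lan_n$ is extremal.
\end{lemma}

\begin{proof}
The complements of the members of $D$ again form an inductive temporal lattice, with $\U$ and $\R$ exchanged. So it suffices to treat $\R$. Let the regions $X_i$ satisfy $X_i\subseteq\Psi_i(X)$, and put $x=\R(a,b)$.

Choose a finite $\Sigma\subseteq D$ of which all $X_i$ are Boolean combinations. The \emph{type} of a point is the set of members of $\Sigma$ that contain it, and the points of one type form a \emph{cell}. Call a set \emph{simple} if its intersection with each cell has the form $c\setminus d$ with $c,d\in D$. Cells have this form, and so has the intersection of two sets of this form. Thus the members of $D$ and their complements are simple, and simple sets are closed under intersection.

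For a vector $y$ from $D$, let
\[
E(y)=\bigcup_i(X_i\setminus y_i).
\]
This set is simple, because its intersection with a cell $C$ is $C\setminus\bigcap\{y_i\mid C\subseteq X_i\}$. Moreover,
\begin{equation}\label{inv}
\mbox{if $y=\R(a',b)$ and $a_{ij}\subseteq a'_{ij}$ for all $i,j$, then $E(y)$ is invariant.}
\end{equation}
Indeed, a point $s\in X_i\setminus y_i$ lies in $b_i$. By (T2) there is a $j$ with $s\notin a'_{ij}$ and $f(s)\notin y_j$. Since $s\notin a_{ij}$, we have $f(s)\in X_j$.

We must show that $E(x)$ is empty. Suppose it is not. Among the nonempty simple invariant subsets of $E(x)$ choose one, $Z$, that meets as few cells as possible. Let $M$ be the set of types of its points. Then
\begin{equation}\label{min}
\mbox{a simple invariant subset of $Z$ that omits a type in $M$ is empty.}
\end{equation}
For $\pi\in M$ write the set of points of $Z$ of type $\pi$ as $c_\pi\setminus d_\pi$. We may assume that $c_\pi\subseteq\bigcap\pi$ and $d_\pi\supseteq\bigcup(\Sigma\setminus\pi)$. Put $c=\bigcup_{\pi\in M}c_\pi$ and $d=\bigcap_{\pi\in M}d_\pi$, so that $Z\subseteq c\setminus d$.

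Let $\tau$ be maximal and $\sigma$ minimal in $M$ under inclusion. The type of a point of $c_\pi\setminus d_{\pi'}$ includes $\pi$ and is included in $\pi'$. It follows that
\begin{equation}\label{ends}
c_\tau\setminus d=c_\tau\setminus d_\tau\subseteq Z\qquad\mbox{and}\qquad c\setminus d_\sigma=c_\sigma\setminus d_\sigma\subseteq Z.
\end{equation}

We first enclose $Z$ in an invariant set that is a single difference. Let $c'=c_\tau\,\R\,c$ and $d'=d_\sigma\,\U\,d$, so that
\[
c'=c\cap(c_\tau\cup\nx c'),\qquad d'=d\cup(d_\sigma\cap\nx d').
\]
If $s\in Z\setminus c'$, then $s\notin c_\tau$ and $f(s)\notin c'$. So $Z\setminus c'$ is invariant and omits $\tau$, and by~(\ref{min}) it is empty. If $s\in Z\cap d'$, then $s\in d_\sigma$ and $f(s)\in d'$. So $Z\cap d'$ is invariant and omits $\sigma$, and it is empty too. For $Y=c'\setminus d'$ we therefore have $Z\subseteq Y\subseteq c\setminus d$.

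The set $Y$ is invariant. For let $s\in Y$. If $s\in c_\tau$ or $s\notin d_\sigma$, then $s\in Z$ by~(\ref{ends}), and so $f(s)\in Z\subseteq Y$. In the remaining case the two equations give $f(s)\in c'$ and $f(s)\notin d'$.

Next we find members of $D$ that can take the place of the $X_i$ on $Y$. Let $I$ be the set of states $i$ such that $X_i$ includes the cell of $\tau$, and put
\[
a'_{ij}=\left\{\begin{array}{ll}a_{ij}\cup c_\tau&\mbox{if }i\in I,\\ a_{ij}&\mbox{otherwise,}\end{array}\right.
\qquad\qquad y=\R(a',b).
\]
The set $Z\cap E(y)$ is simple, and invariant by~(\ref{inv}). It omits $\tau$: if $s\in Z\cap X_i$ has type $\tau$, then $i\in I$, so $s$ lies in $b_i$ and in every $a'_{ij}$, and hence in $y_i$. By~(\ref{min}) the set is empty, that is,
\begin{equation}\label{zy}
Z\cap X_i\subseteq y_i\quad\mbox{for all }i.
\end{equation}

We now apply the rule for $\R$ with $u_i=c'\cap y_i$ and side formula $d'$. To check its premises, let $s\in u_i\setminus d'$. Then $s\in Y$ and so $f(s)\in Y$. This gives $f(s)\notin d'$, as the second premise requires. For the first premise we have $s\in b_i$ and $f(s)\in c'$, and it remains to show that $s\notin a_{ij}$ implies $f(s)\in y_j$. If $s\notin a'_{ij}$, this follows from (T2) for $y$. Otherwise $i\in I$ and $s\in c_\tau\setminus d$. By~(\ref{ends}), $s$ is then a point of $Z$ of type $\tau$, so $s\in X_i$. Hence $f(s)\in Z\cap X_j$, and~(\ref{zy}) applies.

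The rule yields $u_i\subseteq d'\cup x_i$. With~(\ref{zy}) and $Z\subseteq Y$ we obtain $Z\cap X_i\subseteq x_i$ for all $i$. This is impossible, as $Z$ is a nonempty subset of $E(x)$.
\end{proof}

Extremality allows the classical construction of a trace from a finite graph of types, as in~\cite{kp}. Call a finite set $\Sigma$ of formulas \emph{closed} if it is closed under subformulas and contains, with one component of a vector $\U(A,B)$ or $\R(A,B)$, all the others. Suppose that each $A\in\Sigma$ has a value $[A]$ in a temporal lattice, and that the values respect $\bot,\top,\wedge,\vee$ and the temporal operators. The \emph{type} of a point $s$ is now $\{A\in\Sigma\mid s\in[A]\}$. For an invariant $G\in D$, the \emph{graph of $G$} has the types of the points of $G$ as vertices. For each $s\in G$ it has an edge from the type of $s$ to the type of $f(s)$.

\begin{lemma}\label{path}
If the lattice is extremal, every finite path in the graph of $G$ extends to an infinite path $\tau_0,\tau_1,\ldots$ for which the relation $A\in\tau_t$ obeys the truth clauses of $\bot,\top,\wedge,\vee$ and the temporal operators.
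\end{lemma}

\begin{proof}
Every vertex has a successor. Along any path the clauses for $\bot,\top,\wedge,\vee,\nx$ hold, and so do the equations (T2). Hence a formula $\U_i(A,B)\in\Sigma$ with a witness at $t$ belongs to $\tau_t$, and a formula $\R_i(A,B)\in\Sigma$ with a witness at $t$ does not. Call a $\U$-formula inside a type, or an $\R$-formula of $\Sigma$ outside it, a \emph{demand} of that type. We have to provide witnesses for all demands.

First, each demand of a type has a witness along some finite path from that type. For $\R(A,B)$, let $X_i$ be the region of those $s\in G$ whose type starts no path with a witness for $\R_i(A,B)$. Such an $s$ lies in $[B_i]$, and if $s\notin[A_{ij}]$ then $f(s)\in X_j$. Extremality gives $X_i\subseteq[\R_i(A,B)]$, as required. For $\U(A,B)$, define $X_i$ in the same way and apply extremality to the complements.

Now consider a demand at some position of a finite path. By (T2), either it has a witness on this path, or a witness can be begun that reaches a demand at the last position. In the second case the previous paragraph gives an extension of the path that completes the witness. Treat the demands in the order of their positions, and add at least one edge after each position.
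\end{proof}

A bounded distributive lattice with an endomorphism $\nx$ and with operations satisfying (T2) can always be regarded as a temporal lattice. Take for $S$ its prime filters, identify each element with the set of prime filters containing it, and put $f(s)=\{a\mid\nx a\in s\}$. This gives a complete calculus for rules without negation, in which implications are never nested.

\begin{coroll}
Let $n\geq1$, and let $\Gamma\cup\{A\imp B\}$ be a finite set of implications between positive formulas of $\Lan_n$. Suppose that $A\imp B$ holds classically on every trace on which $\Gamma$ holds at all times. Then $A\imp B$ is derivable from $\Gamma$ by the laws of bounded distributive lattices, monotonicity of the operators, commutation of $\nx$ with $\bot,\top,\wedge,\vee$, the laws {\rm(T2)}, and {\rm(T3)} used as a pair of rules.
\end{coroll}

\begin{proof}
The positive formulas, ordered by derivability from $\Gamma$, form an inductive temporal lattice, which is extremal by Lemma~\ref{key}. If $A\imp B$ is not derivable, some point lies in $[A]\setminus[B]$. Apply Lemma~\ref{path} to its type, with $G=S$ and with a closed set containing both sides of all the given implications. The atoms along the path form a trace on which $\Gamma$ always holds and $A\imp B$ fails at time $0$.
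\end{proof}

\section{Stable inference in intermediate temporal logics}

We now restore implication and negation. A \emph{temporal algebra} is a temporal lattice in which $D$ is a Heyting algebra and (T1) and (T4) are valid. The following lemma holds for each $\Lan_n$, including $\Lan_0$. Its use of weak excluded middle to separate a here-world from a there-world comes from~\cite{djh}.

\begin{lemma}\label{transfer}
Every valid entailment is valid in every extremal temporal algebra.
\end{lemma}

\begin{proof}
In such an algebra $\Box a$ is the largest invariant member of $D$ included in $a$. This gives $\Box\Box a=\Box a$ and $\nx\Box a\subseteq\Box\nx a$. Also $z=a\cap\Box\nx a$ satisfies $z\subseteq\Box\nx a=\nx z$, so $z\subseteq\Box a$ and $\Box\nx a\subseteq\nx\Box a$. The resulting identities hold in $\THT$ as well. Together with (T1) they allow us to assume that every rule is $A\imp B$ or $\Box(A\imp B)$.

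Fix a valid entailment $\bigwedge\Pi\imp\rho$ and a valuation in the algebra. For an expression $A$, let $A^*$ result from putting $\neg\neg$ before each occurrence of an atom that is not inside a negation. By (T4) we have $[A^*]=[\neg\neg A]$. Choose a finite closed set $\Sigma$ of expressions that is closed under $*$ and contains both sides of all rules in $\Pi\cup\{\rho\}$. Let $G$ be the intersection of the values of the rules of $\Pi$ that begin with $\Box$, and $I$ that of the other rules. The set $G$ is invariant.

Let $\tau_0,\tau_1,\ldots$ be a path as in Lemma~\ref{path}. Put
\[
H_t=\{p\mid p\in\tau_t\},\qquad T_t=\{p\mid\neg\neg p\in\tau_t\}.
\]
Then $H\leq T$. We claim that in $\langle H,T\rangle$ an expression $A\in\Sigma$ is true here at $t$ iff $A\in\tau_t$, and true there at $t$ iff $A^*\in\tau_t$. The proof is by induction on $A$, and Lemma~\ref{path} covers every connective except negation. A formula $\neg B$ is true in either world iff $B$ is false there, that is, iff $B^*\notin\tau_t$. By weak excluded middle $[B^*]$ and $[\neg B]$ are complementary sets. So the condition is equivalent to $\neg B\in\tau_t$. As $(\neg B)^*=\neg B$, the claim follows.

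Say that a type \emph{respects} $A\imp B$ if it contains $B$ whenever it contains $A$, and $B^*$ whenever it contains $A^*$. By the claim, $A\imp B$ is true here at $t$ iff $\tau_t$ respects it. The type of any point of $[A\imp B]$ respects $A\imp B$. Consequently, if $\tau_0$ is the type of a point of $G\cap I$, then $\langle H,T\rangle\models\Pi$, and hence $\langle H,T\rangle\models\rho$.

If $\rho$ is $A\imp B$, this shows that $G\cap I\cap[A]\subseteq[B]$, and we are done.

Let $\rho$ be $\Box(A\imp B)$. Let $X$ be the set of points of $G$ whose type can be reached, in zero or more steps, from the type of a point of $G\cap I$. This is an invariant region that includes $G\cap I$. Every finite path extends to a path as above, so $X\cap[A]\subseteq[B]$. Write
\[
X=\bigcap_l\bigl((S\setminus c_l)\cup d_l\bigr),\qquad\mbox{and put}\qquad X^\circ=\bigcap_l(c_l\imp d_l),
\]
with $c_l,d_l\in D$. Then $X^\circ$ is the largest member of $D$ included in $X$, so $G\cap I\subseteq X^\circ\subseteq[A\imp B]$. From $X^\circ\subseteq X\subseteq\nx X$ we get $X^\circ\cap\nx c_l\subseteq\nx d_l$, and (T1) gives $X^\circ\subseteq\nx(c_l\imp d_l)$. Thus $X^\circ$ is invariant, and $G\cap I\subseteq X^\circ\subseteq[\rho]$.
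\end{proof}

\begin{theorem}\label{main}
Let $1\leq n\leq\omega$. A temporal logic $\mathbf L$ in $\Lan_n$ is adequate iff
\[
\TKC_n\subseteq\mathbf L\subseteq\THT.
\]
In particular, programs in $\Lan_n$ are strongly equivalent iff they are equivalent in $\TKC_n$, and $\TKC_n$ is the weakest temporal logic with this property.
\end{theorem}

\begin{proof}
By Lemma~\ref{interval} it is enough to show that the valid entailments generate $\TKC_n$. Each axiom is equivalent in {\bf IPL} to a conjunction of entailments, and these are valid by Lemma~\ref{sound}.

Conversely, the Lindenbaum algebra of $\TKC_n$, represented on its prime filters, is a temporal algebra. It is inductive by (T3) and necessitation, and therefore extremal by Lemma~\ref{key}. By Lemma~\ref{transfer} all valid entailments are theorems of $\TKC_n$.
\end{proof}

The case $n=1$ is the usual language of temporal answer set programming. Other regular operators cost one further axiom each.

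\begin{coroll}
Let $O_1,\ldots,O_k$ be monotone $\omega$-regular operators. For all sufficiently large finite $n$, the weakest adequate logic for $\Lan_n$ extended by these operators is finitely axiomatizable. It is $\TKC_n$ with one defining equivalence for each $O_l$.
\end{coroll}

\begin{proof}
Choose $n$ so that Lemma~\ref{regular} gives a positive definition in $\Lan_n$ of every $O_l$. Section~\ref{as} applies to the extended language without change, since the new operators are monotone. Each defining equivalence is a pair of valid entailments. With these equivalences, any valid entailment can be rewritten as a valid entailment of $\Lan_n$, which $\TKC_n$ proves.
\end{proof}

Making the language smaller has a different effect. Let $\mathbf W$ be the weakest adequate logic in $\Lan_0$. In this language, extremality says that an invariant region included in $a$ is included in $\Box a$, and that an invariant region disjoint from $a$ is disjoint from $\Diamond a$. Let $\varepsilon_N$ be the entailment $\bigwedge\Pi_N\imp(p_1\imp p_2\vee q)$ of the introduction. It is valid, because the argument given there applies to $H$ and to $T$ separately.

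\begin{lemma}\label{counter}
For every even $N\geq2$ there is a temporal algebra for $\Lan_0$ that refutes $\varepsilon_N$, but validates every theorem of $\mathbf W$ with at most $N-2$ atoms and every propositional formula valid on all finite chains.
\end{lemma}

\begin{proof}
The numbers $0,\ldots,N+1$ will be called \emph{levels}. We use a frame whose worlds are the following pairs of levels:
\begin{enumerate}
\item the \emph{inner} worlds $(j,k)$, where $j,k<N$, and $j$ is even or $k$ is odd;
\item the worlds $(N,k)$ with $1\leq k\leq N$;
\item the greatest world $(N+1,N+1)$.
\end{enumerate}
Every world but the greatest has exactly one immediate successor. For an inner world $(j,k)$ it is $(j+1,k)$ if $k$ is odd, and $(j,k+1)$ if $k$ is even. The other worlds form the chain
\[
(N,1)<(N,2)<\cdots<(N,N)<(N+1,N+1).
\]
So the worlds above a given world form a chain, along which each coordinate runs through all levels from its initial value upwards. Every world lies above or equals an inner one.

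Let $S$ consist of the triples $(j,k,t)$, where $(j,k)$ is a world and $t\in\mathbb{Z}$, and let $f$ increase $t$ by one. A set $X\subseteq S$ has \emph{limit} $\lambda$, a set of levels, if
\begin{enumerate}
\item for all sufficiently small $t$, $(j,k,t)\in X$ iff $j\in\lambda$;
\item for all sufficiently large $t$, $(j,k,t)\in X$ iff $k\in\lambda$;
\item for $j\in\{N,N+1\}$ and all $t$, $(j,j,t)\in X$ iff $j\in\lambda$.
\end{enumerate}
Let $D$ consist of the sets that have a limit and are upward closed at each time. Their limits are upward closed sets of levels. The Heyting operations are computed at each time separately. They preserve $D$, and they act on limits as the Heyting operations of the chain of levels. The shift $\nx$ commutes with them and leaves limits unchanged.

Let $\Omega$ be the set of points of the greatest world. Define
\[
\Box a=\left\{\begin{array}{ll}S&\mbox{if }a=S,\\ a\cap\Omega&\mbox{otherwise,}\end{array}\right.
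\qquad
\Diamond a=\left\{\begin{array}{ll}S&\mbox{if $a$ has an inner point,}\\ \bigcup_{l\geq0}\nx^la&\mbox{otherwise.}\end{array}\right.
\]
We check that the last union is in $D$. If $a$ has no inner point, its limit $\lambda$ is included in $\{N,N+1\}$. If $N\notin\lambda$, then $a$ is $\emptyset$ or $\Omega$, and the union is $a$. If $N\in\lambda$, then at sufficiently early times $a$ contains all points that are not inner, and the union again has limit $\lambda$.

The laws (T1) and (T2) are now clear. Every nonempty $a\in D$ includes $\Omega$, so $\neg a=\emptyset$ for such $a$. The three operators preserve both emptiness and nonemptiness, and (T4) follows. Thus we have a temporal algebra. It validates the propositional formulas that are valid on all finite chains, because the rooted parts of the frame are finite chains.

To refute $\varepsilon_N$, give the point $(j,k,t)$ the level $j$ if $t<0$ and the level $k$ if $t\geq0$. For $1\leq l\leq N$ let $[p_l]$ be the set of points of level at least $l$, and let $[q]=\Box[p_1]$. There are points of level $0$, so $[q]=\Omega$. By the choice of the inner worlds, a point of odd level below $N$ is followed by another such point. Hence all rules of $\Pi_N$ have the value $S$. But a point of level $1$ lies in $[p_1]$ and outside $[p_2]\cup[q]$.

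For $0\leq i\leq N-2$, let $D_i$ consist of the members of $D$ whose limit contains both or neither of $i$ and $i+1$. This is a subalgebra. We show that it is extremal.

Let $X$ be a nonempty invariant region over $D_i$. It has a limit $\lambda$ that does not separate $i$ from $i+1$. If $X\subseteq\Omega$, then $X=\Omega$, and both conditions of extremality are immediate. Otherwise $X$ contains a point $(j,k,t)$ with $k\leq N$, and so $k\in\lambda$ by invariance. Invariance also shows that if the first coordinate of a world is in $\lambda$, then all points of that world are in $X$, and its second coordinate is in $\lambda$.

The world $(k,1)$ now gives $1\in\lambda$, and the worlds $(1,l)$ give all odd levels below $N$. One of $i$ and $i+1$ is such a level, so $\lambda$ contains an even level $j'<N$. The worlds $(j',l)$ then give all levels below $N$. Hence $X$ contains all inner points. If $X\subseteq a$, it follows that $a=S=\Box a$. If $X$ is disjoint from $a$, then $a$ has no inner point, and by invariance $X$ is disjoint from $\bigcup_l\nx^la=\Diamond a$. So $D_i$ is extremal.

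By Lemmas~\ref{transfer} and~\ref{interval}, every $D_i$ validates $\mathbf W$. The limit of a member of $D$ separates at most one pair of consecutive levels. So any $N-2$ members of $D$ lie together in one of the $N-1$ subalgebras $D_i$. Therefore $D$ validates the theorems of $\mathbf W$ with at most $N-2$ atoms.
\end{proof}

\begin{theorem}\label{neg}
The weakest adequate logic $\mathbf W$ in $\Lan_0$ is not finitely axiomatizable. More precisely, let $\mathbf L$ be an intermediate propositional logic. All of $\mathbf W$ is derivable from $\mathbf L$ and a finite subset of $\mathbf W$ iff $\mathbf L$ has finite depth.
\end{theorem}

\begin{proof}
Suppose that $\mathbf L$ is not of finite depth, as is the case for {\bf IPL} and {\bf KC}. Take a finite subset of $\mathbf W$. By Fact~\ref{depth}, the algebra of Lemma~\ref{counter} validates $\mathbf L$, and for large $N$ it validates this subset too. The formulas valid in the algebra form a temporal logic, so $\varepsilon_N$ is not derivable.

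Now let $\mathbf L$ prove $\mathrm{bd}_m$. Take atoms $c_l,d_l$ for $1\leq l\leq m$, and let $\Gamma$ be the conjunction of the rules
\[
\Box\Bigl(c_l\wedge\bigwedge_{j\in J}\nx d_j\imp d_l\vee\bigvee_{j\notin J}\nx c_j\Bigr)\qquad(1\leq l\leq m,\ J\subseteq\{1,\ldots,m\}).
\]
These say that $\bigcup_l(c_l\setminus d_l)$ is invariant. Add to $\mathbf L$ the axioms (T1), (T2) and (T4) for $\Lan_0$, the laws $\Box(p\imp q)\imp(Op\imp Oq)$ for $O\in\{\Box,\Diamond\}$, and the valid entailments
\begin{align*}
\Gamma\wedge\textstyle\bigwedge_l\Box(c_l\imp d_l\vee p)&\imp(c_i\imp d_i\vee\Box p),\\
\Gamma\wedge\textstyle\bigwedge_l\Box(c_l\wedge p\imp d_l)&\imp(c_i\wedge\Diamond p\imp d_i).
\end{align*}
The Lindenbaum algebra of this logic is a temporal algebra, and it satisfies the conditions of extremality for unions of $m$ differences. By Lemma~\ref{transfer} it remains to show that every region $X$ is such a union.

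We use the classical decomposition into a chain of differences. For a region $Y$, the member $Y^\circ$ of $D$ from the proof of Lemma~\ref{transfer} consists of the prime filters all of whose prime extensions are in $Y$. Define an increasing sequence by
\[
e_0=\emptyset,\qquad e_{2l+1}=(e_{2l}\cup X)^\circ,\qquad e_{2l+2}=(e_{2l+1}\cup(S\setminus X))^\circ .
\]
If all proper prime extensions of a point lie in $e_{2l}$, the point itself lies in $e_{2l+2}$. So $e_{2m}=S$ by Fact~\ref{depth}. The successive differences lie alternately inside and outside $X$, and hence $X=\bigcup_{l<m}(e_{2l+1}\setminus e_{2l})$.
\end{proof}

The axioms of the strongest calculus in~\cite{bdfk} are conjunctions of valid entailments. That calculus therefore misses some strong equivalences even after weak excluded middle, or the linearity axiom of G\"odel logic, has been added to it. This already happens for the programs $\Pi_N$, which contain no negation and are in the normal form of~\cite{cabalar}. With $\U$ and $\R$ available in proofs, the finitely many axioms of $\TKC_1$ derive $\varepsilon_N$ for every $N$.

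\end{document}
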